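\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sA}{\mathscr A}
\newcommand{\sG}{\mathscr G}
\newcommand{\sS}{\mathscr S}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bc}{\mathbf c}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),topsep=0pt,itemsep=0pt}

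\title{Limits of exact certification over quadratic modules:\\
existence of recession directions is undecidable\\ in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion, Ibrahim and Magron make approximate sum-of-squares certificates exact by moving along a recession direction. They leave uncontrolled the relaxation order at which such a direction appears. We show that it admits no computable bound. For the Liouville operator of an autonomous polynomial vector field on the cube $[-1,1]^n$, with rational coefficients and arbitrary degree, the existence of a recession direction at some order is decidable for $n\le2$ and undecidable for every $n\ge3$. In dynamical terms, no algorithm decides whether all trajectories of a polynomial vector field in $\R^3$ leave the cube. Among the three-dimensional fields that have a recession direction, neither its least order nor the certification loss is bounded by a computable function of the size of the field. The proof constructs polynomial fields whose return map executes a reversible Turing machine without error. The exactness comes from the monodromy of an incomplete hypergeometric integral.
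\end{abstract}

\section{Introduction}

A sum-of-squares (SOS) bound computed numerically becomes a proof only after its residuals have been removed. Henrion, Ibrahim and Magron \cite{him26} remove them, for linear conic problems over truncated quadratic modules, under two hypotheses. The first, \textbf{(H)}, holds at every relaxation order on a ball or a box. The second, \textbf{(R)}, asks for a \emph{recession direction}, along which the unknown can be moved to make room in all constraints at once. They derive \textbf{(R)} from a pointwise condition, but at an order that their argument does not bound, and they name autonomous flows on an infinite horizon as a case where it may fail \cite[Proposition~A.4 and Remark~A.5]{him26}. We ask whether a better argument could give some bound, however large, on this order or on the resulting loss. Three lines of earlier work bear on the question.

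\emph{Transverse functions.}
For a flow, \textbf{(R)} asks for a function that increases along the trajectories in a compact set. It is classical that one exists exactly when no trajectory stays in the set \cite{dh72,sul76}. A search for it therefore stops if all trajectories leave. Partial procedures for a related escape problem in discrete time are studied in \cite{neu25}. A computable degree bound would turn the search into a decision procedure, as observed for Lyapunov functions in \cite{ap13}.

\emph{Machines in dimensions two and three.}
Moore \cite{moo91} represented Turing machines by piecewise affine maps of the plane and by smooth flows in space; see also \cite{cmpp21}. Hooper \cite{hoo66} proved that one cannot decide whether a machine halts from every configuration. His theorem was applied to piecewise affine systems in \cite{bbkpt01} and extended to reversible machines in \cite{ko08}. These maps and flows are assembled from pieces. An arbitrary polynomial approximation need not preserve the computation, because a small error changes distant tape cells that the head may later visit.

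\emph{Polynomial vector fields.}
The polynomial simulations of \cite{gcb08} correct errors by storing the tape in unbounded variables, and \cite{cmp22} transfers them to a sphere of high dimension. The closest results are the recent proofs that Lyapunov stability \cite{kor26} and global asymptotic stability of homogeneous fields \cite{sll26} are undecidable. The latter is also a question about a flow on a compact set, and its methods may well apply to ours in some large dimension. Both constructions use auxiliary state variables, for which a flow in $\R^3$ has no room.

\paragraph{Contributions.}
We determine the dimension at which \textbf{(R)} becomes undecidable for autonomous polynomial flows on the cube. With the degree of the field as part of the input, this dimension is three (Proposition~\ref{prop:easy} and Theorem~\ref{thm:main}). From dimension three on, the least order of a recession direction and the certification loss have no computable bound. The lower bound on the loss applies to every certification method. With the dimension as part of the input instead, the threshold lies between affine and quadratic fields (Proposition~\ref{prop:quad}).

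The main step is Theorem~\ref{thm:field}, on escape from the cube in $\R^3$, which to our knowledge is new. It rests on two constructions. The first is an explicit integrable system with rational coefficients whose monodromy along \emph{real} loops can shift a tape and rewrite its cells. Monodromy depends only on homotopy classes, so it survives polynomial approximation exactly. The second is a divisibility argument which fills the holes that these loops surround without creating equilibria. The encoding of machines and their smooth suspension follow Moore.

\paragraph{Outline.}
Section~\ref{sec:conic} states the conic problem and settles the decidable cases. Section~\ref{sec:mono} constructs the integrable system, and Section~\ref{sec:machines} encodes machines in its monodromy group. Section~\ref{sec:field} builds the polynomial fields. Section~\ref{sec:order} draws the consequences for order and loss.

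\section{The conic problem}\label{sec:conic}

\subsection{Liouville constraints on the cube}

Let $K:=[-1,1]^n$. For $r\ge1$ let $\Sigma_r$ be the cone of SOS of polynomials of degree at most $r$, and let
\[
\sQ_r:=\Sigma_r+\sum_{i=1}^n(1-x_i^2)\,\Sigma_{r-1}.
\]
A field $F\in\QQ[\bx]^n$ has Liouville operator $\mathcal Lv:=F\cdot\nabla v$. We write $\size F$ for the bit length of its list of coefficients. Given $\bc=(c_0,c_1,c_2)\in\QQ[\bx]_{2r}^3$, consider
\begin{equation}\label{eq:primal}
v_r(\bc):=\sup\ b\quad\text{s.t.}\quad
c_0+v-b\in\sQ_r,\quad c_1+\mathcal Lv\in\sQ_r,\quad c_2-v\in\sQ_r,
\end{equation}
with unknowns $b\in\R$ and $v\in\R[\bx]_{2r}$ such that $\deg\mathcal Lv\le2r$. This is the trajectory problem of \cite[Section~6.4]{him26} for an autonomous polynomial field, with a running cost and a free initial point. If $(b,v)$ is feasible, every trajectory $\bx:[0,s]\to K$ of $F$ satisfies
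\begin{equation}\label{eq:bound}
b\le c_0(\bx(0))+\int_0^sc_1(\bx(s'))\,ds'+c_2(\bx(s)).
\end{equation}

Hypothesis \textbf{(H)}, that $1\in\intr\sQ_r$, holds by \cite[Proposition~3.2 and Theorem~3.8]{him26}. The optimal cost of absorbing repair constants $\beps=(\varepsilon_0,\varepsilon_1,\varepsilon_2)\ge0$ is $\loss_r(\beps):=-v_r(-\beps)$. A recession direction is a feasible point for $\bc=(-1,-1,-1)$. By \textbf{(H)}, the first and third constraints can always be met by adding constants to $v$ and $b$. Thus a recession direction of order $r$ exists if and only if:

\textbf{(R)} there is $q\in\R[\bx]_{2r}$ such that $\mathcal Lq-1\in\sQ_r$.

The same condition results if the initial point is fixed. For given $r$ it is decidable by Tarski's theorem. Let $r_0(F)\le\infty$ be the least order at which it holds.

\subsection{Trapped trajectories}

A trajectory is \emph{trapped} if it stays in $K$ at all nonnegative times. Let $T(F)\le\infty$ be the supremum of the durations of the arcs of trajectories contained in $K$. The following equivalence is classical, and we include its short proof.

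\begin{proposition}\label{prop:escape}
The conditions $r_0(F)<\infty$, $T(F)<\infty$, and ``$F$ has no trapped trajectory'' are equivalent. When they hold, $\loss_r(\beps)\ge\varepsilon_0+T(F)\,\varepsilon_1+\varepsilon_2$ at every order.
\end{proposition}

\begin{proof}
If $q$ satisfies \textbf{(R)}, then $T(F)\le\max_Kq-\min_Kq$. A finite $T(F)$ excludes trapped trajectories.

Assume that there are none. Cut $F$ off outside a neighbourhood of $K$, so that its flow $\varphi_s$ is complete. For $\bx\in K$ choose $s>0$ with $\varphi_s(\bx)\notin K$, and a smooth $\chi\ge0$ with $\chi(\bx)>0$ and $\varphi_s(\operatorname{supp}\chi)\cap K=\emptyset$. The function $\int_0^s\chi\circ\varphi_{-s'}\,ds'$ has derivative $\chi-\chi\circ\varphi_{-s}$ along the flow, which equals $\chi$ on $K$. By compactness, a finite sum of such functions has positive derivative on $K$. Approximation in $C^1$ and scaling give a polynomial $q$ with $\mathcal Lq>1$ on $K$. By Putinar's theorem \cite{put93}, every polynomial positive on $K$ lies in some $\sQ_r$. Hence $r_0(F)<\infty$.

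The last claim is \eqref{eq:bound} with $\bc=-\beps$.
\end{proof}

\begin{proposition}[Decidable cases]\label{prop:easy}
If $n\le2$ or $\deg F\le1$, then $r_0(F)<\infty$ if and only if $F$ has no zero in $K$. This condition is decidable. When it holds, $r_0(F)$ and $T(F)$ are bounded by a computable function of $\size F$, and $r_0(F)=1$ in the affine case.
\end{proposition}

\begin{proof}
A zero in $K$ is a trapped trajectory. Suppose there is no zero. For $n=1$ the field has constant sign. For $n=2$, a trapped trajectory would give a periodic orbit in $K$ by the Poincar\'e--Bendixson theorem. This orbit would enclose a zero, which would lie in $K$.

If $F$ is affine, separating $0$ from the convex set $F(K)$ gives a linear $q$ with $\mathcal Lq\ge1$ on $K$. An affine function nonnegative on $K$ is a nonnegative combination of $1$ and the polynomials $1\pm x_i=\frac12(1\pm x_i)^2+\frac12(1-x_i^2)$, so it lies in $\sQ_1$.

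By Tarski's theorem we can test for zeros and, if there are none, find $r_0(F)$ and a polynomial $q$ by trying each order. There are finitely many fields of each size, which gives the bounds.
\end{proof}

\section{A rational system with hyperbolic monodromy}\label{sec:mono}

A real vector field can only follow real paths, so loops around complex singularities are not available. We replace them by crossings of real singular walls, in the spirit of Schwarz reflection, and make these crossings regular by a fourth-power substitution.

\subsection{An incomplete hypergeometric integral}

Let
\[
\mathcal D:=(t^2-1)\,\partial_t^2+\tfrac32\,t\,\partial_t+\tfrac1{16},
\]
and let $\sS$ be the plane of real solutions of $\mathcal DY=0$ on $(-1,1)$. In the variable $u=(1-t)/2$ this is a hypergeometric equation, with basis of solutions
\[
e_+:={}_2F_1(\tfrac14,\tfrac14;\tfrac34;u),\qquad
o_+:=u^{1/4}\,{}_2F_1(\tfrac12,\tfrac12;\tfrac54;u).
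\]
Since $\mathcal D$ is invariant under $t\mapsto-t$, the functions $e_-(t):=e_+(-t)$ and $o_-(t):=o_+(-t)$ form a second basis. Let $S_\pm$ be the linear involution of $\sS$ that fixes $e_\pm$ and changes the sign of $o_\pm$. Put $k:=2\sqrt2$.

\begin{lemma}\label{lem:reflections}
The pair $(o_+,o_-)$ is a basis of $\sS$, and $S_\pm o_\mp=o_\mp+k\,o_\pm$. The map $S_+S_-$ has eigenvalues $3\pm k$, with eigenvectors $(4\pm k)\,o_++k\,o_-$.
\end{lemma}

\begin{proof}
Gauss's connection formula \cite[15.3.6]{as64} gives
\[
o_+=\frac{\Gamma(\frac54)\Gamma(\frac14)}{\Gamma(\frac34)^2}\,e_-
+\frac{\Gamma(\frac54)\Gamma(-\frac14)}{\Gamma(\frac12)^2}\,o_- .
\]
The first coefficient is nonzero, and the second is $1/\sin(5\pi/4)=-\sqrt2$. With the symmetry $t\mapsto-t$, this proves the first sentence. In the basis $(o_+,o_-)$,
\[
S_+S_-=\begin{pmatrix}-1&k\\0&1\end{pmatrix}\begin{pmatrix}1&0\\k&-1\end{pmatrix}
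=\begin{pmatrix}7&-k\\k&-1\end{pmatrix},
\]
and the second sentence follows from $k^2=8$.
\end{proof}

For $t<1$ and $\psi\in\R$ define the analytic functions
\[
f(t,\psi):=(\cosh\psi-t)^{-1/4},\qquad J(t,\psi):=\int_0^\psi f(t,\psi')\,d\psi'.
\]

\begin{lemma}\label{lem:J}
We have $\mathcal DJ=\partial_\psi f$. There is a constant $c\ne0$ such that $J(t,\psi)-\sgn(\psi)\,c\,o_+(t)$ extends analytically to a neighbourhood of every point $(1,\psi_0)$ with $\psi_0\ne0$.
\end{lemma}

\begin{proof}
Put $a:=\cosh\psi-t$, so that $\sinh^2\psi=a^2+2ta+t^2-1$. Then
\[
\partial_\psi^2f=-\tfrac14(a+t)\,a^{-5/4}+\tfrac5{16}(a^2+2ta+t^2-1)\,a^{-9/4}=\mathcal Df.
\]
Integration gives the first claim, since $\partial_\psi f(t,0)=0$.

The function $\partial_\psi f(t,1)=\sum_i\phi_iu^i$ is analytic at $t=1$. The recursion
\[
y_0=0,\qquad (i+1)(i+\tfrac34)\,y_{i+1}=(i+\tfrac14)^2y_i-\phi_i
\]
gives $|y_{i+1}|\le|y_i|+2|\phi_i|$, so it defines a solution $\sum_iy_iu^i$ of $\mathcal DY=\partial_\psi f(t,1)$ that is analytic at $t=1$. Hence $J(t,1)-c\,o_+(t)$ is analytic there for some $c$. For $\psi>0$, the difference $J(t,\psi)-J(t,1)$ is jointly analytic across $t=1$. The case $\psi<0$ follows because $J$ is odd in $\psi$. Finally $c\ne0$, because $\partial_tJ(t,1)=\frac14\int_0^1(\cosh\psi-t)^{-5/4}d\psi$ tends to infinity as $t\to1$.
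\end{proof}

\subsection{Unfolding four walls}

For $\xi\in(-1,1)^2$ define $\psi_1,\psi_2$ by $\xi_i=\tanh(\psi_i/2)$, and let
\begin{equation}\label{eq:t}
t:=\frac{\cosh\psi_1-\cosh\psi_2}2=\frac1{1-\xi_1^2}-\frac1{1-\xi_2^2}.
\end{equation}
This choice makes $f(t,\psi_1)$ and $f(-t,\psi_2)$ equal. We write $\bar f$ for their common value. Consider the square with vertices
\[
V_1:=(\tfrac57,\tfrac15),\qquad V_2:=-V_1,\qquad V_3:=(-\tfrac15,\tfrac57),\qquad V_4:=-V_3 .
\]
We have $t=1$ at $V_1,V_2$ and $t=-1$ at $V_3,V_4$. Let $U\subset\R^4$ be the open set of points $\tau$ with at most one zero coordinate. The weighted average
\[
\xi(\tau):=\frac{\sum_j\tau_j^{-4}\,V_j}{\sum_j\tau_j^{-4}}
\]
is a rational map, regular on $U$, and equal to $V_j$ where $\tau_j=0$. Through it, $t,\psi_1,\psi_2$ and $\bar f>0$ become analytic functions on $U$.

\begin{lemma}\label{lem:square}
If no coordinate of $\tau$ vanishes, then $|t|<1$. Near a point of $U$ with $\tau_j=0$, the function $1-t$ (if $j=1,2$) or $1+t$ (if $j=3,4$) is $\tau_j^4$ times a positive analytic function.
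\end{lemma}

\begin{proof}
The set $\{t\ge1,\ \xi_1\ge0\}$ equals $\{\xi_1\ge(2-\xi_2^2)^{-1/2}\}$, which is convex. At its boundary point $V_1$, the differential $dt$ is a positive multiple of $\ell(\xi):=\xi_1-\frac{25}{343}\xi_2$. On the square, $\ell$ attains its maximum only at $V_1$. So the convex set meets the square only at $V_1$. Near $\tau_1=0$, the quotient $(\xi-V_1)/\tau_1^4$ is analytic, with value $\sum_{j>1}\tau_j^{-4}(V_j-V_1)$ at $\tau_1=0$. As $\ell$ is negative on this vector, $(1-t)/\tau_1^4$ is analytic and positive. A quarter turn preserves the square and changes the sign of $t$, which gives the other cases.
\end{proof}

Let $O\subset U$ be the open positive orthant and $\tau_*:=(1,1,1,1)$.

\begin{theorem}[Real monodromy]\label{thm:mono}
There is a completely integrable system
\begin{equation}\label{eq:system}
d\bw=\mathsf A\,\bw+\mathsf a,\qquad \bw\in\R^2,
\end{equation}
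where the entries of $\mathsf A$ and $\mathsf a$ are $1$-forms with coefficients in $\QQ(\tau)$ and without poles on $U$, with the following property. Its solutions $\bw_X$ on $O$ can be labelled affinely by $X\in\R^2$ so that the group $\sG$ of monodromy maps along loops in $U$ based at $\tau_*$ contains the integer translations and the linear map $\operatorname{diag}(\Lambda,\Lambda^{-1})$, where $\Lambda:=17+12\sqrt2$.
\end{theorem}

\begin{proof}
For $X\in\sS$ let $Y:=J(t,\psi_1)+J(-t,\psi_2)+X(t)$. Let $Y'$ and $Y''$ be its partial derivatives in $t$ at fixed $\psi_1,\psi_2$. On each of the sixteen open orthants define
\[
\bw_X(\tau):=\bar f^{\,-1}\big(Y,\ (\tau_1\tau_2\tau_3\tau_4)^3\,Y'\big).
\]
Since $|t|<1$ there, $X\mapsto\bw_X(\tau)$ is an affine bijection.

\emph{Rationality.} By Lemma~\ref{lem:J},
\begin{align*}
dY&=Y'\,dt+\bar f\,(d\psi_1+d\psi_2),\\
dY'&=Y''\,dt+(\partial_tf)(t,\psi_1)\,d\psi_1-(\partial_tf)(-t,\psi_2)\,d\psi_2,\\
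(t^2-1)\,Y''&=(\partial_\psi f)(t,\psi_1)+(\partial_\psi f)(-t,\psi_2)-\tfrac32\,t\,Y'-\tfrac1{16}\,Y .
\end{align*}
By \eqref{eq:t}, each of the four derivatives of $f$ is $\bar f$ times an element of $\QQ(\xi)$. The forms $dt$, $d\psi_i=2\,d\xi_i/(1-\xi_i^2)$ and $d\bar f/\bar f$ also have coefficients in $\QQ(\xi)$. Hence the $\bw_X$ solve a system \eqref{eq:system} with coefficients in $\QQ(\tau)$, the same on every orthant.

\emph{Regularity.} Work near a point of $U$ with $\tau_1=0$, where $t=1$ and $\psi_1>0$. Write $X=\alpha e_++\beta o_+$. By Lemma~\ref{lem:J}, $Y$ is the sum of $\alpha e_++(\beta+c)\,o_+$ and an analytic function of $(t,\psi_1,\psi_2)$ that does not depend on $X$. By Lemma~\ref{lem:square}, $o_+/|\tau_1|$ and $|\tau_1|^3o_+'$ extend to nonvanishing analytic functions of $\tau$. Therefore
\[
\bw_X=\bw^0(\tau)+W(\tau)\begin{pmatrix}\alpha\\ \sgn(\tau_1)(\beta+c)\end{pmatrix},
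\]
where $\bw^0$ and $W$ are analytic, and $W$ is diagonal and invertible at $\tau_1=0$. So $\mathsf A=dW\,W^{-1}$ and $\mathsf a=d\bw^0-\mathsf A\bw^0$ are analytic there, and the system has a full family of local solutions. A rational function that is analytic near a point has no pole there, since its reduced numerator and denominator cannot both vanish on a piece of complex hypersurface. The other three hyperplanes are treated in the same way.

\emph{Monodromy.} The last display shows that crossing $\tau_1=0$ keeps $\alpha$ and changes the sign of $\beta+c$. In general, crossing $\tau_j=0$ continues $\bw_X$ to $\bw_{\sigma_jX}$, where
\[
\sigma_1X=S_+X-2c\,o_+,\quad\sigma_2X=S_+X+2c\,o_+,\quad
\sigma_3X=S_-X-2c\,o_-,\quad\sigma_4X=S_-X+2c\,o_- .
\]
Every word in the $\sigma_j$ is realized by a path in $U$ starting in $O$. If each letter occurs an even number of times, the path ends in $O$. Thus $\sG$ contains the square of every element of the group $\sG'$ generated by the $\sigma_j$.

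The products $\sigma_2\sigma_1$ and $\sigma_4\sigma_3$ are the translations by $4c\,o_+$ and $4c\,o_-$. The translation vectors of $\sG'$ form a group stable under $S_\pm$. By Lemma~\ref{lem:reflections} they include $4ck\,o_\pm$, and hence both eigenvectors $4c\big((4\pm k)o_++k\,o_-\big)$. Take twice these vectors as a basis of $\sS$, and the fixed point of $\sigma_1\sigma_3$ as origin. Then $\sG$ contains the integer translations and $(\sigma_1\sigma_3)^2=\operatorname{diag}\big((3+k)^2,(3-k)^2\big)$.
\end{proof}

\section{Reversible machines}\label{sec:machines}

A configuration of a deterministic Turing machine consists of a state $q$ and an arbitrary tape $(a_i)_{i\in\mathbb Z}$, indexed so that the head is at $0$. An instruction reads the state and $a_0$, replaces both, and moves the head by at most one cell. The machine halts if no instruction applies. It is \emph{reversible} if its step map is injective, and \emph{mortal} if it halts from every configuration.

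\begin{theorem}[Kari and Ollinger \cite{ko08}]\label{thm:ko}
It is undecidable whether a given reversible Turing machine is mortal.
\end{theorem}

The next lemma is Moore's encoding \cite{moo91}, carried out inside $\sG$. Rectangles are closed, with sides parallel to the axes.

\begin{lemma}[Encoding]\label{lem:encoding}
From a reversible machine one can compute rectangles $R_1,\dots,R_m$, maps $\Theta_j\in\sG$ with positive diagonal linear parts, and a compact set $C\subset\R^2$, such that:
\begin{enumerate}
\item the $R_j$ are pairwise disjoint, so are the $R_j':=\Theta_j(R_j)$, and all lie in $[0,1]^2$;
\item $C$ avoids the boundaries of these rectangles, and $\Theta_j(C\cap R_j)\subset C$;
\item the partial map $\Theta$ that equals $\Theta_j$ on $R_j$ has no infinite forward orbit if the machine is mortal, and has one contained in $C$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
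Write a configuration as the pair of sequences $(qa_0a_1\cdots,\ a_{-1}a_{-2}\cdots)$. A pair of prefixes $(\alpha,\beta)$, with $\alpha$ nonempty, defines a cylinder of configurations. An instruction $(q,a)\mapsto(q',a')$ acts by one of the prefix replacements
\[
(qa,\,b)\mapsto(q'a',\,b),\qquad (qa,\,b)\mapsto(q',\,a'b),\qquad (qa,\,b)\mapsto(q'ba',\,\emptyset),
\]
according to its move, where $b$ ranges over the tape letters. List all these rules as $(\alpha_j,\beta_j)\mapsto(\alpha_j',\beta_j')$. Their source cylinders are disjoint. By reversibility, so are their target cylinders.

Number the states and tape letters by distinct odd positive integers smaller than some integer $N$, and take a power $\lambda>N$ of $\Lambda$. For a symbol $a$ let $\phi_a(x):=(x+a)/\lambda$. The intervals $\phi_a([0,1])$ are disjoint and lie in $(0,1)$. For a word $\alpha$, let $\phi_\alpha$ be the corresponding composition, with the first symbol outermost, and let $I_\alpha:=\phi_\alpha([0,1])$. Infinite sequences correspond to the points of a Cantor set. Let $C$ be its Cartesian square, and put
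\[
R_j:=I_{\alpha_j}\times I_{\beta_j},\qquad
\Theta_j:=(\phi_{\alpha_j'}\phi_{\alpha_j}^{-1})\times(\phi_{\beta_j'}\phi_{\beta_j}^{-1}).
\]
Each rule preserves the total length of the prefixes. So $\Theta_j$ is a power of $\operatorname{diag}(\lambda,\lambda^{-1})$ followed by a translation in $\mathbb Z[\lambda,\lambda^{-1}]^2$. Such translations are products of conjugates of integer translations by powers of this diagonal map. Hence $\Theta_j\in\sG$, as an explicit word in the $\sigma_i$.

Two intervals $I_\alpha,I_{\alpha'}$ meet exactly when one word is a prefix of the other, and then they are nested. Thus the rectangles $I_\alpha\times I_\beta$ intersect, and are transformed by the rules, exactly as the cylinders do. This gives (i). Assertion (ii) holds because the Cantor set lies in $(0,1)$ and its intersection with $I_\alpha$ is its image under $\phi_\alpha$.

An infinite run gives an infinite orbit in $C$. Conversely, by induction on its length, a finite sequence of rules can be followed by some point of the plane only if it can be followed by some configuration. An infinite orbit therefore gives arbitrarily long runs, and by compactness an infinite one.
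\end{proof}

\section{Polynomial vector fields on the cube}\label{sec:field}

Fix the data of Lemma~\ref{lem:encoding}, and smooth loops $\gamma_j:[0,1]\to U$ based at $\tau_*$ with monodromy $\Theta_j$. Let $\omega_1,\omega_2$ be the components of $d\bw-\mathsf A\bw-\mathsf a$, multiplied by a common denominator without zeros on $U$. They are polynomial $1$-forms on $\R^4\times\R^2$ with rational coefficients. Put $\Omega:=\omega_1\wedge\omega_2$.

In $\R^3$ we use coordinates $(x,y,z)$ and cylindrical coordinates $(\rho,\theta,z)$. We identify a vector field with its contraction with $dx\wedge dy\wedge dz$, so that $\partial_z$ is identified with $dx\wedge dy$. A point lies \emph{over} a planar set if its projection $(x,y)$ belongs to that set.

\subsection{A smooth model}

\textbf{Suspension.} Let $\Pi:=\{y=0,\ x>0\}$, with coordinates $(\rho,z)$. We call the rectangles $G_j:=[2j,2j+1]\times[-1,1]\subset\Pi$ the \emph{gates}. Their interiors are taken in $\Pi$.

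We use an elementary fact twice. Suppose that affine maps with positive diagonal linear parts send finitely many disjoint rectangles of an open half-plane to disjoint rectangles of that half-plane. Then a compactly supported isotopy of the half-plane realizes all these maps. To see this, shrink the rectangles, move them along paths that do not collide, expand them, and cut off the velocity field near the moving rectangles.

First, we obtain a diffeomorphism $h:\Pi\to(-2,\infty)\times\R$ with $h(G_j)=R_j'$. Second, apply the fact to the $\Theta_j$, conjugate by $h$, and follow with a downward translation that is cut off far away. This gives a compactly supported isotopy $(\varphi_\theta)_{0\le\theta\le2\pi}$ of $\Pi$, stationary near both ends, with $\varphi_0$ the identity and
\[
\varphi_{2\pi}+(0,2\pi)=h^{-1}\Theta_jh\quad\text{on }h^{-1}(R_j).
\]
Let $F_0$ be the field with $\dot\theta=1$ whose trajectories, for $0\le\theta\le2\pi$, are $(\rho,z)=\varphi_\theta(p)+(0,\theta)$, $p\in\Pi$. It equals the helical field $(-y,x,1)$ outside a compact set disjoint from $\overline\Pi$, so it is smooth and nonvanishing on $\R^3$. Its return map to $\Pi$ sends $h^{-1}(R_j)$ onto $G_j$ by $h^{-1}\Theta_jh$.

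Let $\sA$ be the union of the arcs $0\le\theta\le2\pi$ that start in the sets $h^{-1}(C\cap R_i'\cap R_j)$. It is compact, and by Lemma~\ref{lem:encoding}(ii) it meets $\overline\Pi$ only in the interiors of gates.

\textbf{A map to the system \eqref{eq:system}.} For a point outside $\overline\Pi$, let $\Xi:=h(p)$, where $p$ is the last point at which its $F_0$-trajectory crossed $\Pi$. Put $\iota(X):=(\tau_*,\bw_X(\tau_*))$. Let $\hat\gamma_j(s,X)\in U\times\R^2$ be the lift of $\gamma_j(s)$ that solves \eqref{eq:system} and starts at $\iota(X)$. It ends at $\iota(\Theta_jX)$.

Take smooth functions $\chi_j(\rho)\in[0,1]$ with disjoint supports and $\chi_j=1$ on $[2j,2j+1]$. Take a smooth $\chi(\theta)\in[0,1]$ equal to $0$ near $0$ and to $1$ near $2\pi$. Outside $\overline\Pi$, define
\begin{equation}\label{eq:Phi0}
\Phi_0:=\hat\gamma_j\big(\chi_j(\rho)\chi(\theta),\,\Xi\big)\quad\text{if }\rho\in\operatorname{supp}\chi_j,
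\qquad \Phi_0:=\iota(\Xi)\quad\text{elsewhere}.
\end{equation}
When a trajectory crosses $G_j$, the value $\Xi$ jumps to $\Theta_j\Xi$. This matches the monodromy of $\gamma_j$, so $\Phi_0$ extends smoothly to the connected open set $(\R^3\setminus\overline\Pi)\cup\bigcup_j\intr G_j$. Locally, $\Phi_0^*(\omega_1,\omega_2)$ is an invertible matrix times $d\Xi$, where $\Xi$ is continued smoothly through the gates. The kernel of $d\Xi$ is spanned by $F_0$. After changing the sign of $\omega_1$ if necessary,
\[
\Phi_0^*\Omega=\mu_0F_0,\qquad\mu_0>0 .
\]

\textbf{Closing the space between the gates.} Let
\[
Z_0:=\Big\{(x,0):\ x\ge0,\ x\notin\bigcup_j(2j,2j+1)\Big\}\subset\R^2,
\]
and let $Z_s$ be its closed $s$-neighbourhood in the maximum norm. Choose a rational $0<\delta<\frac1{10}$ such that no point of $\sA$ lies over $Z_{4\delta}$, and $F_0$ is helical over the half-strip $H:=\{x\ge-4\delta,\ |y|\le4\delta\}$. Choose a smooth $\kappa(x,y)\ge0$ such that
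\[
\{\kappa=0\}=Z_{3\delta},\qquad \kappa(x,0)<1\ \text{ for }x\ge0,\qquad |z|<\kappa(x,y)\ \text{ on }\sA .
\]
These requirements are compatible because $\sA$ is compact and $|z|<1$ on $\sA\cap\Pi$.

Let $\Psi(x,y,z):=(x,y,\kappa z)$, and let $F_1:=\Psi^*F_0$ be the pull-back as a $2$-form. If $F_0\circ\Psi$ has horizontal part $F^{\mathrm h}$ and vertical part $F^{\mathrm v}$, then
\[
F_1=\big(\kappa F^{\mathrm h},\ F^{\mathrm v}-z\,\nabla\kappa\cdot F^{\mathrm h}\big).
\]
Over $Z_{3\delta}$ we have $F_1=\partial_z$. Elsewhere $\Psi$ is a diffeomorphism that maps trajectories of $F_1$ to trajectories of $F_0$, and $d\theta(F_1)=\kappa$. In particular $F_1$ has no zero.

In the rest of this section $K$ denotes the box $B\times[-1,1]$, where $B:=[-L,L]^2$ and the integer $L$ is so large that $\sA$ and the gates lie over $\intr B$. Let $B':=B\setminus\intr Z_\delta$ and $K':=B'\times[-1,1]$. Since $\kappa(x,0)<1$ for $x\ge0$, the map $\Phi_1:=\Phi_0\circ\Psi$ is smooth near $K'$, and
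\begin{equation}\label{eq:Phi1}
\Phi_1^*\Omega=\mu_1F_1,\qquad\mu_1>0\quad\text{on }K'.
\end{equation}

\subsection{Polynomial approximation}

For a polynomial map $\Phi$ close to $\Phi_1$ on $K'$, the field $\Phi^*\Omega$ is polynomial. It is uncontrolled on $K\setminus K'$, however, where a single zero would violate \textbf{(R)}. We choose $\Phi$ so that all such zeros come from a scalar factor, which we then remove.

\begin{lemma}[Approximation]\label{lem:approx}
For every $\eta>0$ there are $\Phi\in\QQ[x,y,z]^6$ and $F\in\QQ[x,y,z]^3$ such that:
\begin{enumerate}
\item $|\Phi-\Phi_1|<\eta$ on $K'$;
\item $F$ has no zero in $K$, and $\big|F/|F|-F_1/|F_1|\big|<\eta$ on $K$;
\item $\Phi$ maps every arc of a trajectory of $F$ in $K'$ to a curve in $U\times\R^2$ that solves \eqref{eq:system}.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth map $\nu(x,y)=(\nu_1(x),\nu_2(y))$ from $B$ into $H$, with $\nu_1',\nu_2'>0$, which is the identity on $\{x\ge-3\delta,\ |y|\le3\delta\}$. It sends no point of $B'$ to $Z_0$, so $\Phi_2(x,y):=\Phi_0(\nu(x,y),0)$ is smooth near $B'$. The vertical component of $F_0$ is $1$ over $H$. Hence $\Phi_2^*\Omega$ is a positive multiple of $dx\wedge dy$ on $B'$. Moreover $\Phi_2=\Phi_1$ over $B'\cap Z_{3\delta}$.

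By the Weierstrass theorem, choose $\Phi_3\in\QQ[x,y]^6$ close to $\Phi_2$ in $C^1(B')$. Then
\[
\Phi_3^*\Omega=P\,dx\wedge dy,\qquad P\in\QQ[x,y],\qquad P>0\ \text{ on }B'.
\]
For $E\in\QQ[x,y,z]^6$ put
\[
\Phi:=\Phi_3+P^2E,\qquad\text{so that}\qquad d\Phi=d\Phi_3+P\,(2E\,dP+P\,dE).
\]
Since $\Omega$ is polynomial, $\Phi^*\Omega$ is divisible by $P$:
\begin{equation}\label{eq:divide}
\Phi^*\Omega=P\,F,\qquad F=\partial_z+\mathcal R(x,y,E,dE).
\end{equation}
Here $\mathcal R$ is a polynomial map with rational coefficients, determined by $\Phi_3$, and $\mathcal R(x,y,0,0)=0$.

Fix, independently of $\Phi_3$, a smooth $\zeta(x,y)$ that equals $1$ on $Z_{2\delta}$ and is supported in $Z_{3\delta}$. The map
\[
E_0:=(1-\zeta)\,(\Phi_1-\Phi_3)/P^2,
\]
extended by zero over $Z_{2\delta}$, is smooth on $K$. On $K'$ it satisfies $\Phi_3+P^2E_0=\Phi_1+\zeta\,(\Phi_3-\Phi_2)$.

Choose first $\Phi_3$ close enough to $\Phi_2$, and then $E$ close enough to $E_0$ in $C^1(K)$. This makes $\Phi$ as close as we wish to $\Phi_1$ in $C^1(K')$, which gives (i). By \eqref{eq:Phi1}, $PF$ is then close to $\mu_1F_1$ on $K'$, where $P>0$. Over $Z_\delta$, both $E$ and $dE$ are as small as we wish, so $F$ is close to $\partial_z=F_1$ by \eqref{eq:divide}. This proves (ii). Finally, on $K'$ the field $F$ spans the kernel of the nonzero form $\Phi^*\omega_1\wedge\Phi^*\omega_2$. Both factors therefore annihilate $F$, which is (iii).
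\end{proof}

\subsection{Exact simulation}

\begin{theorem}[Escape from the cube]\label{thm:field}
From a reversible Turing machine one can compute a field $F\in\QQ[x,y,z]^3$ without zeros in $[-1,1]^3$, with the following properties. If the machine is mortal, $F$ has no trapped trajectory. Otherwise, some trajectory stays in $(-1,1)^3$ at all nonnegative times.
\end{theorem}

\begin{proof}
It suffices to treat the box $K$ and to rescale $x$ and $y$ afterwards. Take $\Phi$ and $F$ from Lemma~\ref{lem:approx}, with $\eta$ small enough for the finitely many requirements below. Parametrize trajectories by arc length.

\emph{Step 1: trapped trajectories pass through the gates.}
A trajectory of $F_1$ that starts in $K$ over $Z_{3\delta}$ is vertical, and has height at least $2$ at time $3$. By Gronwall's inequality there is $\delta'\in(3\delta,4\delta)$ such that, for small $\eta$, no trajectory of $F$ starting over $Z_{\delta'}$ stays in $K$ up to time $3$. Thus trapped trajectories of $F$ lie in
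\[
K'':=(B\setminus\intr Z_{\delta'})\times[-1,1].
\]
On this compact set $d\theta(F_1)=\kappa>0$, so $d\theta(F)>0$ for small $\eta$. A trapped trajectory therefore crosses $G:=K''\cap\Pi$ infinitely often, with one full turn between crossings. The compact set $G$ is contained in the union of the gates, and $\bar X:=h\circ\Psi$ embeds $G\cap G_j$ in $\intr R_j'$.

\emph{Step 2: an exact coordinate.}
For $p\in G$ we have $\Phi_1(p)=\iota(\bar X(p))$. For small $\eta$ we can therefore write $\Phi(p)=(\tau,\bw_{X(p)}(\tau))$ with $\tau\in O$ and a unique $X(p)\in\R^2$. The map $X$ is continuous and tends to $\bar X$ uniformly as $\eta\to0$. In particular we may assume that $X(G\cap G_j)\subset R_j'$.

Suppose that an arc of $F$ in $K''$ goes from $p\in G$ to its next crossing $p'\in G\cap G_j$. We claim that
\begin{equation}\label{eq:exact}
X(p')=\Theta_jX(p).
\end{equation}
By \eqref{eq:Phi0}, the $\tau$-component of $\Phi_1$ is a continuous $U$-valued function of $(\rho,\theta)\in(0,\infty)\times[0,2\pi]$ alone, and equals $\tau_*$ for $\theta=0$. In this strip, deform the arc to the segment $\rho=\rho(p')$, fixing its end and sliding its start along $\theta=0$. This shows that the $\tau$-component of $\Phi_1$ along the arc is a loop homotopic to $\gamma_j$. For small $\eta$, the straight-line homotopy to the $\tau$-component of $\Phi$ stays in $U$, and its endpoints stay in $O$. Now \eqref{eq:exact} follows from Lemma~\ref{lem:approx}(iii) and the homotopy invariance of monodromy.

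\emph{Step 3: mortal machines.}
In \eqref{eq:exact} we have $X(p')\in R_j'$, so $X(p)\in R_j$ and $X(p')=\Theta X(p)$. By Step~1, a trapped trajectory gives an infinite orbit of $\Theta$. By Lemma~\ref{lem:encoding}(iii), the machine is then not mortal.

\emph{Step 4: the other machines.}
Let $X_0,X_1,\dots$ be an infinite orbit of $\Theta$ in $C$. For $i\ge1$ let $\bar p_i\in G$ be the point with $\bar X(\bar p_i)=X_i$. The arc of $F_1$ from $\bar p_i$ to $\bar p_{i+1}$ lies in $\Psi^{-1}(\sA)$, a compact subset of $\intr K''$. These arcs have uniformly bounded length and cross $\Pi$ transversally.

The map $X\circ\bar X^{-1}$ is close to the identity on a disc of fixed radius around $X_1$. By Brouwer's theorem there is $p_1\in G$ with $X(p_1)=X_1$.

Suppose now that $p_i\in G$ satisfies $X(p_i)=X_i$. Then
\[
|\bar X(p_i)-\bar X(\bar p_i)|\le\max_G|\bar X-X|,
\]
so $p_i$ is close to $\bar p_i$, with a bound that tends to zero with $\eta$ and is independent of $i$. By Gronwall's inequality, the trajectory of $F$ from $p_i$ stays in $\intr K''$ until it reaches a point $p_{i+1}$ of the gate that contains $\bar p_{i+1}$. By \eqref{eq:exact}, $X(p_{i+1})=X_{i+1}$ exactly. So errors do not accumulate, and by induction the trajectory from $p_1$ stays in $\intr K$ forever.

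\emph{Step 5: effectivity.}
The rectangles and the $\Theta_j$ are defined over $\QQ(\sqrt2)$. The loops, isotopies and cut-off functions can be built from polygonal paths and a standard bump function. The lifts $\hat\gamma_j$ solve linear differential equations with computable data. Hence $F_1$, $\Phi_1$, $\bar X$ and their derivatives can be computed to any precision on compact sets, as can $\sA$ in the Hausdorff distance.

Each requirement on $\delta,\kappa,L,\delta',\eta$ comes from a bound on one of these compact sets, a positive distance or minimum, a modulus of continuity, or Gronwall's inequality over one turn or over time $3$. None involves a particular run of the machine or its length. So admissible values are computable. The polynomials $\Phi_3$ and $E$ are then found by enumeration, since the required $C^1$ bounds are strict inequalities between computable numbers.
\end{proof}

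\section{Order and loss}\label{sec:order}

We return to $K=[-1,1]^n$ and problem \eqref{eq:primal}.

\begin{theorem}[No computable bound]\label{thm:main}
Fix $n\ge3$.
\begin{enumerate}
\item No algorithm decides, given $F\in\QQ[\bx]^n$ of arbitrary degree, whether \textbf{(R)} holds at some order. This remains true for fields without zeros in $K$.
\item For every computable function $N:\mathbb N\to\mathbb N$ there is $F\in\QQ[\bx]^n$ such that
\[
N(\size F)<r_0(F)<\infty\qquad\text{and}\qquad N(\size F)<T(F)<\infty .
\]
For this field, $\loss_r(\beps)\ge N(\size F)\,\varepsilon_1$ at every order $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Append zero components to the fields of Theorem~\ref{thm:field}. Then (i) follows from Proposition~\ref{prop:escape} and Theorem~\ref{thm:ko}.

Suppose that (ii) fails for some $N$. Given a reversible machine, compute its field $F$ and test \textbf{(R)} at all orders up to $N(\size F)$. If a test succeeds, the machine is mortal. Otherwise run two searches in parallel. The first tests \textbf{(R)} at higher orders. The second uses validated integration from rational initial points to look for an arc in $\intr K$ of duration greater than $N(\size F)$.

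By Theorem~\ref{thm:field}, at least one search stops. If the first stops, the machine is mortal. If the second stops, both $r_0(F)$ and $T(F)$ exceed $N(\size F)$. By our supposition they are then infinite, and the machine is not mortal. This contradicts Theorem~\ref{thm:ko}. The bound on the loss comes from Proposition~\ref{prop:escape}.
\end{proof}

\begin{remark}[Other certification methods]
Neither bound can be avoided by certifying in a different way. Take $\bc=(0,-\varepsilon,0)$ with a rational $\varepsilon>0$. The point $(b,v)=(0,0)$ satisfies \eqref{eq:primal} up to the constant residual $\varepsilon$. Yet \eqref{eq:primal} has no feasible point at any order below $r_0(F)$. Moreover, the infimum of the cost \eqref{eq:bound} is $-\varepsilon T(F)$, so any correct lower bound, however obtained, loses at least $\varepsilon T(F)$.
\end{remark}

A Carleman-type lifting, damped towards the monomial variety, shows that the affine case of Proposition~\ref{prop:easy} is also sharp.

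\begin{proposition}[Quadratic fields]\label{prop:quad}
No algorithm decides, given $n$ and $F\in\QQ[\bx]^n$ of degree two, whether \textbf{(R)} holds at some order.
\end{proposition}

\begin{proof}
Let $F$ be a field in $\R^3$ of degree at most $d$, where $d\ge2$. Introduce variables $u_a$ for the multi-indices with $1\le|a|\le d$, and put $u_0:=1$. Let $\hat F_i$ be the affine function obtained from the $i$-th component of $F$ by replacing each $\bx^a$ with $u_a$. For each $a$ fix a splitting $a=a'+a''$ with $|a''|=1$, and put $\Delta_a:=u_a-u_{a'}u_{a''}$, which is zero if $|a|=1$. With $\mathbf e_i$ the unit multi-indices, consider the quadratic field
\[
\dot u_a=\sum_{i:\,a_i\ge1}a_i\,u_{a-\mathbf e_i}\,\hat F_i(u)-M\Delta_a .
\]
On the variety $\{\Delta=0\}=\{u_a=\bx^a\}$ it is the lift of $F$, so trapped trajectories of $F$ lift to trapped trajectories.

For $|a|\ge2$ we have $\dot\Delta_a=-M\Delta_a+Mu_{a''}\Delta_{a'}+\varrho_a$, where the polynomial $\varrho_a$ is independent of $M$ and vanishes on the variety. Put $D:=\max_a2^{-|a|}|\Delta_a|$. On the cube, induction gives $|u_a-\bx^a|\le2^{|a|+1}D$ with $x_i:=u_{\mathbf e_i}$. Hence $|\varrho_a|\le M_0D$ there, for a computable integer $M_0$, and the upper right derivative of $D$ is at most $(M_0-M/2)D$. Take $M:=2M_0+2$. Then the $\omega$-limit set of any trapped trajectory lies in the variety, and gives a trapped trajectory of $F$. Proposition~\ref{prop:escape} and Theorem~\ref{thm:main}(i) conclude the proof.
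\end{proof}

\begin{remark}[Scope]
The degree is unbounded in Theorem~\ref{thm:main}, and the dimension is unbounded in Proposition~\ref{prop:quad}. We do not know whether a fixed degree suffices in dimension three. The finite-horizon certificates of \cite[Section~6.4]{him26} are unaffected, because there the time variable itself provides a recession direction.
\end{remark}

\end{document}
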